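# OPTIMAL EXPONENTS FOR THE COST OF A BARRIER UPDATE IN LO BASED ON GENERALIZED LOGARITHMIC BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the primal-dual interior-point algorithm for linear optimization (LO) with kernel function $(t^{1+p}-1)/(1+p)-\log t$, $p\in[0,1]$. The primal and dual variables share a positive step size, restricted only by strict feasibility. Suppose that an update divides the barrier parameter by $R$. With a threshold of order $1/R$ and suitable step sizes, the update costs $O(nR^{(1-p^2)/4}\log^2 2R)$ inner iterations. No choice of step sizes lowers either exponent, even from an exact center. For fixed $p<1$, large $R$, $n\ge R^\epsilon$ and thresholds up to $n$, an update can cost $R^{(1-p^2)/4-\epsilon}$ iterations. For fixed $p$ and $R$, large $n$, and thresholds up to half the initial barrier value, it can cost $n^{1-\epsilon}$ iterations.

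**AMS Subject Classification:** 90C05, 90C51

**Key Words:** linear optimization, primal-dual interior-point algorithm, kernel function, large-update method, lower bound

## 1. Introduction

We consider the LO problem and its dual

$$(P)\quad \min\{\mathbf c^Tx: Ax=\mathbf b,\ x\ge0\},\qquad (D)\quad \max\{\mathbf b^Ty: A^Ty+s=\mathbf c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. A large-update method multiplies the barrier parameter $\mu$ by $1-\theta$. It then takes inner iterations until a barrier function $\Psi$ is at most a threshold $\tau$. We write $R=1/(1-\theta)$.

### 1.1. Barrier Function

El Ghami, Ivanov, Roos and Steihaug [4] studied

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^{1+p}-1}{1+p}-\log t,\qquad v=\sqrt{xs/\mu},\qquad p\in[0,1].$$

The case $p=1$ gives the classical Newton direction. For $\tau=O(n)$ they bound the cost of an update by $O(nR)$, whatever the value of $p$. In their experiments, with $R=100$, the cost rises steeply as $p$ decreases. This leaves open whether the dependence on $p$ is intrinsic, and whether better step sizes can remove it, or remove the factor $n$.

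We answer both questions for the worst case. A step size is *admissible* if it is positive and keeps $x$ and $s$ positive. It may depend on the whole problem and need not decrease $\Psi$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $p\in[0,1]$, $R>1$ and $\tau=c/R$, an explicit step size rule completes every update in $O(nR^{(1-p^2)/4}\log^2 2R)$ inner iterations.*

**Theorem 2.** *Fix $p\in[0,1)$ and $\epsilon>0$. For all large $R$ and all $n\ge R^\epsilon$ there is an LO problem with $n$ variables, feasible at $x=s=\mathbf e$, on which the first update takes more than $R^{(1-p^2)/4-\epsilon}$ inner iterations. This holds for every $\tau\le n$ and all admissible step sizes.*

**Theorem 3.** *Fix $p\in[0,1]$, $R>1$ and $\epsilon>0$. For all large $n$ there is an LO problem with $n$ variables, feasible at $x=s=\mathbf e$, on which the first update takes more than $n^{1-\epsilon}$ inner iterations. This holds for every $\tau\le\frac12n\psi(\sqrt R)$ and all admissible step sizes.*

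Thus $p=1$ is the only member of the family whose cost can be made polylogarithmic in $R$. Theorem 3 covers the classical method with exact line search. It separates that method from small-update and self-regular methods [10], which reduce $\mu$ by a constant factor in $O(\sqrt n\log n)$ iterations.

The closest earlier lower bound is that of Todd and Ye [11]. They showed, under weak assumptions on the step sizes, that long-step methods may need $\Omega(n^{1/3})$ iterations for a constant reduction of the duality gap. Redundant Klee–Minty cubes give bounds near $\sqrt n$ for methods that stay close to the central path [3, 9]. The exponential bounds of [1] use a doubly exponential range of $\mu$. The proof of Theorem 1 adapts the affine-scaling analysis of Monteiro, Adler and Resende [7]; see also [5]. Our problems use repeated folding, as in Murty [8] and Ben-Tal and Nemirovski [2]. The variables $x\pm s$ come from smoothing methods, and were recently applied to long steps in [6].

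The main difficulty is that an unrestricted step can bring both $x_i$ and $s_i$ almost to zero. The next step can then enlarge both by a huge factor, so arguments based on a neighborhood of the central path do not apply.

Section 2 describes the algorithm and a single step. Section 3 constructs the problems, and Section 4 analyzes the algorithm on them. The theorems are proved in Section 5. Section 6 contains concluding remarks.

## 2. Preliminaries

### 2.1. The Algorithm

Put $q=(1+p)/2$, so that $q(1-q)=(1-p^2)/4$. We call $w=xs/\mu$ the vector of *weights*. The algorithm starts at $x=s=\mathbf e$, $\mu=1$, so the first update makes all weights equal to $R$. Throughout, $\Delta$ denotes the actual change in a step, including the step size $\alpha$, and $f^+=f+\Delta f$. An inner iteration solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\alpha\mu(1-w^q).\tag{1}$$

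### 2.2. Self-Dual Systems

A *system* consists of nodes, partitioned into blocks. Each block $B$ has a *size* $n_B$, which is a multiple of its number of nodes. A node has positive variables $x,s$ and weight $w=xs/n_B$. A bar denotes the average over a block, a tilde the deviation from this average, and $\operatorname{osc}$ the maximum minus the minimum.

The variables satisfy affine relations, as many as there are nodes, and differences of solutions must satisfy

$$\sum_B\overline{\Delta x\Delta s}=0.\tag{2}$$

A step preserves the relations and satisfies, at every node,

$$s\Delta x+x\Delta s=n_B\alpha r,\qquad r=1-w^q.\tag{3}$$

By (2), the step is uniquely determined by $\alpha$.

**Lemma 4.** *A system started with all weights equal to $R$ describes the first update on an LO problem with $2\sum n_B$ variables that is feasible at $x=s=\mathbf e$.*

*Proof.* Replace each block by $n_B$ nodes, copying its nodes equally often, and divide the variables by $\sqrt{n_B}$. Require copies to have equal $\Delta x$, and impose the original relations on the averages over copies.

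The resulting space $\mathcal L$ of pairs $(\Delta x,\Delta s)$ has half the ambient dimension, and $\Delta x^T\Delta s=0$ on it. Hence $\mathcal L^\perp$ is obtained by exchanging the two components. Choose $A$ with null space $\mathcal L$, primal starting point $(x,s)$, dual slack $(s,x)$ and $\mu=1$. A step of the system gives a solution of (1), and this solution is unique. A diagonal scaling turns the starting point into $\mathbf e$ and $\mu$ into $1/R$. □

### 2.3. Properties of a Step

Put $\xi=\Delta x/x$ and $\eta=\Delta s/s$. Then (3) gives $\xi+\eta=\alpha r/w$ and

$$w^+=w+\alpha r+w\xi\eta=F(w,\xi)=F(w,\eta),\qquad F(w,\xi)=(1+\xi)\big(w(1-\xi)+\alpha r\big).\tag{4}$$

With $f=\alpha w^{q-1}$, it follows that

$$s^+\le(2-f)s+n_B\alpha/x,\qquad w^+\le w(1-f/2)_+^2+(1+\min(\xi,\eta))\alpha.\tag{5}$$

We also use $a=x-s$, $b=x+s$, $\omega=b^2-a^2=4n_Bw$, $e=b-|a|$ and $g=2n_B\alpha r/b$. In these variables

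$$\Delta b=\frac ab\Delta a+g,\qquad \omega^+=\omega\Big(1-\frac{\Delta a^2}{b^2}\Big)+I,\qquad I=g\Big(2b+2\frac ab\Delta a+g\Big).\tag{6}$$

Since $bb^+\ge sx^++xs^+=n_B(2w+\alpha r)$, we have

$$b^+\ge n_B\alpha/(2b)\qquad\text{if }\alpha\le1.\tag{7}$$

**Lemma 5.** *If $w_i\ge w_j$ and $\xi_i,\xi_j\le0$, then*

$$|w_i^+-w_j^+|\le w_i-w_j+|\xi_i-\xi_j|\big(w_i|\xi_i|+w_i|\xi_j|+\alpha|r_i|\big)+2\alpha\,\mathbb 1_{w_j<\alpha}.$$

*Proof.* The middle term bounds $|F(w_i,\xi_i)-F(w_i,\xi_j)|$. If $\alpha w_j^{q-1}\le2-\xi_j$, then $|\partial_wF(\cdot,\xi_j)|\le1$ on $[w_j,w_i]$. Otherwise $w_j^+>0$ forces $w_j<\alpha$, and both new weights lie in $(0,w_i+\alpha]$. □

## 3. Construction of the Problems

### 3.1. Parameters

Fix $0<\beta\le1/20$. Case I will prove Theorem 3. Case II will prove Theorem 2, and there we also require $\beta\le(1-q)^2/7$.

| | $w_*$ | $\nu_0$ | $U$ |
|---|---|---|---|
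| Case I | $R$ | $n/2$ | $\Lambda$ |
| Case II | $R^{1-q+\beta}$ | $R^{8\beta}$ | $K^{3\beta}$ |

Here $K=\nu_0w_*^q$ tends to infinity, and

$$d=\lfloor(1-2\beta)\log_2K\rfloor,\qquad m=\lceil(\log K)^{6/\beta}\rceil,\qquad \Lambda=m^{C_0}.$$

Let $\nu$ be the largest multiple of $d(m-1)+1$ not exceeding $\nu_0-dm$. Put

$$Y=\sqrt{\nu w_*},\quad V=\frac{\nu(w_*^q-1)}Y,\quad \Theta=\frac YV,\quad T_k=\frac{Y}{\Lambda(2-1/d)^k},\quad \zeta=\frac{T_d}\Lambda .$$

The constants in $O$ and $\asymp$, and the positive constants $c$, may depend on $p$, $\beta$ and, in Case I, on $R$. The symbol $\tilde O$ hides a power of $m$ whose exponent is independent of $C_0$. We write $\iota$ for any quantity that is $\tilde O(1/\Lambda)$, and choose the integer $C_0$ so large that every $\iota$ below is at most $1/m$ in absolute value. In particular $\Lambda^{O(1)}K^{-c}=\iota$. One has

$$\begin{gathered}\Theta\asymp w_*^{1-q},\qquad YV\asymp K,\qquad \zeta V\asymp K^{2\beta}/\Lambda^2,\qquad K^{-1/2}\le T_d\le1,\\ U^{2+2\beta}=O(\Lambda^3\Theta),\qquad K^\beta U=O(V).\end{gathered}\tag{8}$$

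### 3.2. The System

There are $d$ *arrays*, each with $m$ nodes and size $m$. There is a *heavy block* $H$ with $d(m-1)+1$ nodes and size $\nu$.

Case II has two more parts. The *timer* $J$ is one node of size $\Lambda^3\nu$. The *gate* consists of two nodes $(x',s')$ and $(x'',s'')$, each of size one. In Case I we omit the relations of these nodes and read their variables as zero. Array nodes and gate nodes are called *light*.

Put $\kappa=w_*/(\Lambda^2R)$, $S=\sum_k\bar s_k+s'+s''$, and

$$u_1=\bar b_H+(1-\kappa)x_J-2Y,\qquad u_{k+1}=u_k+2\bar s_k,\qquad z=u_{d+1},\qquad u_{\rm out}=u_1+2S.$$

The subscript $L$ refers to all arrays together. Let $Q$ map the vectors with average zero on $H$ isometrically onto the vectors with average zero on each array. The inner products are those of (2), so $Q$ and $Q^{-1}$ have norm $\tilde O(1)$ in the maximum norm. The relations are

$$\bar a_k=u_k+T_k\qquad(1\le k\le d),\tag{9}$$

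$$x'=z-5U+s'+3s'',\qquad x''=z-4U-s'+s'',\tag{10}$$

$$\bar s_H+S-\kappa x_J=\text{const},\qquad s_J+S+\kappa\bar x_H=\text{const},\tag{11}$$

$$\tilde x_L-Q\tilde s_H=\text{const},\qquad \tilde s_L+Q\tilde x_H=\text{const}.\tag{12}$$

To check (2), note that the deviations cancel by (12). The average of array $k$ contributes $(\Delta u_{k+1}^2-\Delta u_k^2)/4$, and the gate contributes $(\Delta u_{\rm out}^2-\Delta z^2)/4$. These terms add up to $\Delta S(\Delta\bar x_H+\Delta x_J)$. By (11), the average of $H$ and the timer contribute the negative of this.

The starting point fixes the constants, and all its weights are $R$.

- On $H$ take $s=Y$ in Case I and $s=Y(1+1/\Lambda)$ in Case II.
- Take $s_J=\Lambda^2Y$, so that $\kappa x_J=Y/\Lambda$.
- Define the arrays successively by $a_{ki}=u_k+T_k+o_i$, where $o_i=(i-\frac{m+1}2)\zeta$.
- Solve (10) with $x's'=x''s''=R$. This is possible by contraction, since $z\gg\sqrt R$.

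With a superscript $0$ for starting values, we have $\tilde b_L^0=O(m\zeta)$ and

$$\begin{gathered}u_{k+1}=\bar b_k-T_k,\qquad \bar a_H=u_{\rm out}-(1+\kappa)x_J+\text{const},\\ \tilde a_L=o+Q\tilde b_H,\qquad Q\tilde a_H=\tilde b_L^0-\tilde b_L.\end{gathered}\tag{13}$$

By (6) and (10), with $\lambda=s/b\in(0,1)$,

$$\Delta s'=g'/2-\lambda'(\Delta z+3\Delta s''),\qquad \Delta s''=g''/2-\lambda''(\Delta z-\Delta s').\tag{14}$$

Hence all changes in the gate are $O(|\Delta z|+|g'|+|g''|)$.

The parts have the following roles. An array with small weights reflects $u_k$ at $-T_k$, so $z$ is a sawtooth function of $u_1$ with about $2^d$ teeth. An array with larger weights smooths the sawtooth, but loses weight in every long step. The timer makes the light weights small by the time the heavy weight has fallen to $w_*$. The gate forces short steps before the first tooth is reached.

## 4. Analysis of the Algorithm

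A shortened step is again admissible. We may therefore use the usual continuity argument: assume a list of *working bounds* up to the current point, and prove them with room to spare.

### 4.1. The Heavy Block

We measure steps by $\ell=V\alpha$. A point is *tuned* if the following hold.

- On $H$, both $x$ and $s$ are $(1+\iota)Y$, and $\operatorname{osc}\omega=\iota\zeta Y$.
- Array nodes have $e=\tilde O(U)$ and $w\le\Lambda^{O(1)}\Theta$.
- In Case II, $s_J=(1+\iota)\Lambda^2Y$ and $w_J=O(R^{1-q})$.

Let $M$ be the sum of $\ell$, $|\Delta u_{\rm out}|$ and the largest $|\Delta b|$ in the arrays.

**Lemma 6.** *At a tuned point the following hold.*

*(a) $\tilde a_H=\tilde O(U)$ and $\operatorname{osc}_ka\le2m\zeta+\iota\bar e_k$. Each array has at most one node with $b<\zeta/4$.*

*(b) $\Delta u_1=-\ell+\iota M$ and $\Delta a_{ki}=\Delta u_k+\iota M$. The variables of $H$ and $J$ change by $\tilde O(M)$. If $\alpha\le1$, then $\operatorname{osc}_H\omega$ grows by at most $\tilde O(M^2)$.*

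*(c) An array node with $b\ge\zeta/4$ or $w\ge1$ has $g=\iota\ell$. A gate node with $b\le Y$ has $g\ge-O(\ell)$. A light node with $b\ge cn_B/V$ has $g\le O(\ell)$.*

*Proof.* (a) Expanding $b=\sqrt{a^2+\omega}$ on $H$ gives

$$\tilde b_H=\rho\tilde a_H+O(|\tilde a_H|^2/Y)+\iota\zeta$$

with a scalar $\rho=\iota$. By (13), $\tilde a_H=\tilde O(U+|\tilde b_H|)$, whence $\tilde a_H=\tilde O(U)$. Since $U^2/Y=\iota\zeta$, (13) now gives $\tilde a_L=o-\rho\tilde b_L+\iota\zeta$. This implies the other claims, because $\operatorname{osc}_kb\le\operatorname{osc}_ka+m\bar e_k$.

(b) On $H$, (6) gives $\Delta b=-(1+\iota)\ell+\iota\Delta a$. For the timer, $x_J=\iota Y$ and

$$\Lambda^3\nu\alpha|r_J|/s_J=O(\Lambda R^{-q\beta}\ell)=\iota\ell,$$

so $\Delta x_J=\iota(\ell+|\Delta s_J|)$. By (11) and (13), $\Delta a_H$ and $\Delta s_J$ are $\tilde O(M+|\Delta\bar b_H|+|\Delta x_J|)$. Solving these inequalities proves the claims about the changes. The last claim follows from (4), since $w\mapsto w+\alpha r$ is nonexpansive for $w\ge1$.

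(c) If $w\le1$, then $0\le g\le2n_B\ell/(bV)$, and we use (8). If $w>1$, then $0>g\ge-\sqrt{n_B}\,\alpha w^{q-1/2}$, and we use $V\asymp\sqrt\nu\,w_*^{q-1/2}$. □

**Lemma 7.** *Suppose that $\alpha\le1$ and that a light node has $g\ge-O(\ell)$ and $\Delta x=k\Delta s+O(\ell)$ with $k\in[\frac12,5]$. Then $b^+\ge\min(b+\ell,\,cn_B/V)$.*

*Proof.* By (3), $\Delta b=k'g+O(\ell)$ with $k'\asymp1$. If $b\le c_1n_B/V$ with $c_1$ small, then $r\ge1/2$ and $g\ge\ell/c_1$, so $\Delta b\ge\ell$. Otherwise we use $b^+\ge b-O(\ell)$. Either $b^+\ge b/2$, or $b=O(\ell)$ and (7) applies. □

### 4.2. Traversing the Sawtooth

A tuned point is *ready* if $-U\le u_1\le3U$ and all array nodes have $b\ge cm/V$. In Case I we also require the array weights to be $R$. In Case II we require $b',b''=O(U)$ and $w\le\Lambda^{O(1)}(1+T_k/V)$ in array $k$.

**Lemma 8.** *The first $K^{1-4\beta}$ iterates after a ready point are tuned.*

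*Proof.* We follow these iterates as long as $u_1\ge-T_0$, and show that $u_1$ never reaches $-T_0$.

Call array $k$ *dormant* while $T_k>V$ and $u_1\ge-T_k/4$, and *active* otherwise. In Case I all arrays are active. Put $\Phi=\sum\omega^{1+\beta}$, summed over the nodes of the active arrays. The working bounds are:

- the iterates are tuned;
- array nodes have $b\ge cm/V$, and gate nodes have $b\le Y$;
- dormant weights are at most $\Lambda^{O(1)}T_k/V$;
- $\Phi\le d^2U^{2+2\beta}$ and $\ell\le d^2U$.

In particular $\alpha=o(1)$.

*Step 1: sizes of the changes.* An active array has $\bar e_k\le(\Phi/m)^{1/(2+2\beta)}\le U/d^2$. A dormant array has $a\ge T_k/2$, since $u_k\ge u_1$, and so $e\le\Lambda^{O(1)}/V\le U/d^2$.

Put $\gamma_k=\bar b_k-|\bar a_k|$. By Lemma 6(a),

$$0\le\gamma_k\le2\bar e_k+2m\zeta\le3U/d^2.$$

Since $u_k\ge-T_{k-1}$ and $T_{k-1}=(2-1/d)T_k$,

$$u_{k+1}=|u_k+T_k|-T_k+\gamma_k\le\max(u_k,-T_k/d)+\gamma_k.\tag{15}$$

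Thus $z\le3.1U$ as long as $u_1\le3U$. By (10), $s''>4U-z$ and $a'>7U-2z$, so both gate nodes have $b\ge0.8U$.

In each array one node may have $g=O(\ell)$, and all others have $g=\iota\ell$. Hence

$$|\Delta u_{k+1}|\le|\Delta u_k|+O(\ell/m)+\iota M.$$

With (14) and Lemma 6(b), this gives $M=O(\ell)$ and $\Delta u_1=-(1+\iota)\ell$. It also gives $|\Delta a|\le2\ell$ in the arrays. So $u_1$ decreases, $\sum\ell=O(T_0)$, and the gate keeps $b=o(Y)$. Lemma 7 preserves $b\ge cm/V$.

*Step 2: change of the potential.* Consider (6) at an array node.

- If $b\ge3\ell$ and $w\le1$, then $I=O(m\alpha)$.
- If $b\ge3\ell$ and $w>1$, then $I\le-m\alpha(w^q-1)$.
- If $b<3\ell$, then $I=O(|g|\ell)$ and $\omega=O(\ell^2)$.

Dormant nodes have $b\ge3\ell$. While such a node has $w\ge4$, the quantity $w^{1-q}$ decreases by at least $c\alpha$ per step, and smaller weights stay below $5$. Array $k$ becomes active only when $\sum\alpha\ge cT_k/V$, so its weights are then at most $\Lambda^{O(1)}$. All activations together add at most $\Lambda^{O(1)}$ to $\Phi$.

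Apart from activations,

$$\Phi^+\le\Phi-\mathcal D+O(d)\ell^{2+2\beta}+\tilde O(\alpha),\qquad \mathcal D=\sum_{\rm active}\omega^{1+\beta}\min(1,\Delta a^2/b^2).\tag{16}$$

Call a step *short* if $\ell\le2T_d$. Call a longer step *dissipative* if $\mathcal D\ge d^2\ell^{2+2\beta}$, and *exceptional* otherwise.

*Step 3: an exceptional step has $\ell=O(U)$ and starts at $u_1>-U$.* Suppose that $|\Delta u_k|\ge\ell/2$, which holds for $k=1$. Put $L_k=\max(|\bar a_k|,\ell)$.

We claim that $\bar e_k\le L_k/d^4$. This is clear for a dormant array. If it fails for an active array, consider its nodes with $e\ge\bar e_k/2$. They satisfy $\sum e\ge m\ell/(2d^4)$, and by Lemma 6(a) both $b$ and $\ell$ are $O(d^4e)$. As $\omega\ge e^2$, each of them contributes at least $cd^{-8}e^{2\beta}\ell^2$ to $\mathcal D$. Since $\sum e^{2\beta}\ge(\sum e)^{2\beta}$ and $m^{2\beta}\ge cd^{12}$, we get $\mathcal D\ge cd^3\ell^{2+2\beta}$, a contradiction.

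It follows that $\operatorname{osc}_ka=\iota L_k$ and $\gamma_k=O(L_k/d^4)$. If $|\bar a_k|\ge\ell/d^2$, then all $a_{ki}$ have the same sign, and $e/b$ has average $O(d^{-2})$. Then (6) gives

$$\Delta\bar b_k=\operatorname{sign}(\bar a_k)\Delta\bar a_k+O(\ell/d^2).$$

Otherwise $\bar b_k=O(\ell/d^2)$, and

$$|\bar a_k^+|\le\bar b_k^+\le|\Delta\bar a_k|+O(\ell/d^2).$$

In both cases

$$|\Delta u_{k+1}|\ge|\Delta u_k|-O(\ell/d^2),\qquad \gamma_k^+\le\gamma_k+O(\ell/d^2).$$

By induction these estimates hold for every $k$, and $|\Delta z|\ge\ell/2$. By (15), $z$ and $z^+$ lie in $[-T_d,\,4U+O(\ell/d)]$. Hence $\ell=O(U)$, and $\gamma_k,\gamma_k^+\le U/d$.

Now suppose that $u_1\le-U$. Put $t_k=\sum_{j=k}^d\min(T_j/(4d),U/d)$, so that $t_k\le\min(T_k/d,U)$. We show by induction that $u_k,u_k^+\le-t_k$.

If this holds for $k$, then both numbers lie in $[-2T_k,0]$. Thus $L_k\le4T_k$, and $\gamma_k,\gamma_k^+=O(T_k/d^2)$. Now (15) gives the assertion for $k+1$. Finally $z,z^+\in[-T_d,0]$, so $\ell\le2T_d$. This contradicts the definition of an exceptional step.

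*Step 4: summation.* The exceptional steps have $\sum\ell=O(U)$, so they add $O(d)U^{2+2\beta}$ to $\Phi$ in total.

For a step that is not short, (8) gives $\ell^{2+2\beta}\ge K^\beta\alpha/\Lambda^{O(1)}$. Hence a dissipative step lowers $\Phi$ by at least $\ell^{2+2\beta}$.

The short steps add at most

$$O(d)K^{1-4\beta}T_d^2+\tilde O(\Theta)=\tilde O(\Theta)$$

in total. In Case I this is less than $U^2$.

In Case II a single short step adds at most $K^{2\beta}\alpha\le1$. Moreover, if $\Phi\ge U^{2+2\beta}$, then some active node has $w\ge U^2/m^3$. By Step 2 its term drops by at least $\alpha U/m>K^{2\beta}\alpha$, so the short step does not increase $\Phi$.

In both cases, therefore, $\Phi=O(d)U^{2+2\beta}$ and $\ell\le dU$.

Summing (16) shows that $\sum\ell^{2+2\beta}\le\Lambda^{O(1)}\Theta$ over the dissipative steps. These have $\ell\ge K^{-1/2}$. Including the other steps, we obtain

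$$\sum\ell^2\le\Lambda^{O(1)}K^\beta\Theta=\iota\zeta Y.$$

By Lemma 6(b), and since $w_J^+\le w_J+2\alpha$ by (5), the iterates stay tuned. Finally, the Cauchy–Schwarz inequality gives

$$\sum\ell\le\Lambda^{O(1)}K^{-\beta}Y=o(T_0),$$

so $u_1$ does not reach $-T_0$. □

### 4.3. Descent to the Gate

The rest of this section concerns Case II. Let $W$ be the weight of a fixed heavy node $i$, and put $N=R^{q(1-q)-\beta}$.

**Lemma 9.** *Consider at most $N$ steps from the starting point, stopping at the first iterate with $x'\le U$. All heavy weights stay above $w_*/3$. If such an iterate is reached, it is tuned, and its light nodes satisfy $s\le\Lambda^{O(1)}$ and $w\le\Lambda^{O(1)}(1+x/V)$.*

*Proof.* Put $\chi=w_*/W$ and $h=\alpha W^{q-1}$. The working bounds are:

- $w_*/2\le W\le R$ and $w_J\le2W$;
- the heavy $s$ are within a factor $2$ of $Y$, and $s_J$ is within a factor $2$ of $\Lambda^2Y$;
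- at the start of a step, light nodes have $\max(w,1)\le\min(2W,\chi x^2/\Lambda^2)$;
- $\operatorname{osc}_H(xs)\le\zeta Y$, and $\operatorname{osc}_kx\le2m\zeta$ when $W\ge4w_*$.

*Step 1: the direction.* A light node has

$$s=\iota Y,\qquad s/x\le m\chi/\Lambda^2,\qquad n_B\alpha|r|/x=\iota hY.$$

The relations give $s=(1+\iota)Y$ and $x=(1+\iota)Y/\chi$ on $H$, both with relative oscillation $\iota\chi$. They also give $s_J=(1+\iota)\Lambda^2Y$ and

$$x=\bar x_H+x_J-Y+\iota Y\quad\text{at light nodes}.\tag{17}$$

In particular, light nodes have $x\ge\bar x_H/2$ when $W\ge4w_*$.

Let $h^*$ be the maximum of $h$, the values $|\eta|$ on $H$ and $J$, and the light values $|\Delta s|/Y$. By (3) and the relations, $\Delta x=O(h^*\bar x_H)$ on $H$, and $\Delta x=\tilde O(\Lambda h^*\bar x_H)$ elsewhere. Then (3) gives $\Delta s=\iota h^*Y$ at light nodes.

By (12), $\Delta\tilde x_H=\iota h^*Y$, and so $\Delta\tilde s_H=\iota h^*\chi Y$ by (3). Since $\kappa\bar x_H=O(Y/\Lambda^2)$, (11) gives $\eta=\iota h^*$ on $H$ and $J$. Therefore $h^*=h$, and $\xi=-(1+\iota)h$ on $H$. Also $\Delta x_J\le\iota h\bar x_H$, because $r_J\le1$. At light nodes we obtain

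$$\Delta x=\Delta\bar x_H+\Delta x_J+\iota hY\le-h\bar x_H/2,\qquad \Delta s=\iota hY.\tag{18}$$

Thus $h\le1+\iota$, $W^+=(1-h+\iota h)W$, and $\sum h=O(\log R)$.

*Step 2: the timer falls behind.* Choose $\rho_0$ with $(2\rho_0)^{q-1}=8$. The *first stage* consists of the initial steps that start with $w_J>\rho_0W/2$. Put

$$D=W-w_J,\qquad E=\max_{\rm light}|w-w_J|,\qquad h_J=\alpha w_J^{q-1},$$

$$\Gamma=\frac{h^2W^2}{\Lambda R},\qquad Z=hD+\Gamma+h^2w_*.$$

Initially $D=E=0$. We assume inductively that $0\le E\le D/m$. Let $\eta^*$ be the largest light $|\eta|$, and put $y=\eta^*+Z/(hW)$.

By (11),

$$\eta_i=\kappa x_J\xi_J/s_i+\iota y,\qquad \eta_J=\iota y.$$

The first term of $\eta_i$ is negative and of order $\Gamma/(hW)$.

Since $x_J\asymp\Lambda x_i$, (17) and (18) show that a light node has

$$\xi=\xi_J+O(1/\Lambda)(\xi_i-\xi_J)+\iota h\chi=\xi_J+\iota y.$$

Here we used $\xi=\alpha r/w-\eta$ for the nodes $i$ and $J$. The same identity at light nodes gives $\eta^*=O(hE/W)+\iota y$. Hence $y=O(Z/(hW))$.

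We now apply (4). The function $w+\alpha r$ is convex in $w$, with derivative $1-qh_J$ at $w_J$. Also $\xi_J=-h_J+\iota h$, so between $w_J$ and a light weight we have

$$0\le\partial_wF(w,\xi_J)\le1-qh_J+O(h/m).$$

Provided that $h^2w_*=O(hD+\Gamma)$, it follows that

$$\begin{aligned}D^+&\ge(1-qh_J-\iota h)D+c\Gamma,\\ E^+&\le(1-qh_J+O(h/m))E+\iota(hD+\Gamma).\end{aligned}\tag{19}$$

Here $1-qh_J\ge(1-q)/2$. Since $\sum h=O(\log R)$, these inequalities give $E\le\iota D$.

The proviso holds while $w_J\ge R/2$. At the first iterate with $w_J<R/2$ we have $\sum h\asymp1$, so $\sum h^2\ge c/N$ and $D\ge cR/(\Lambda N)$.

Next, $(w_J^+/w_J)^q\le1-qh_J+\iota h$. By (19), from that iterate on,

$$D\ge cw_1^{1-q}w_J^q,\qquad w_1=R(\Lambda N)^{-1/(1-q)}\ge R^{\beta/2}w_*.$$

At the start of a step of this stage, $D\le W=O(w_J)$. So $w_J\ge cw_1$ and $D\ge cw_1$, which maintains the proviso. Also $D^+\ge cD$.

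Thus $W\ge cw_1$ throughout the first stage, including its endpoint. At the endpoint, the timer and all light nodes have $w\le\rho_0W$.

*Step 3: collapse of the small weights.* For one of these nodes put $\rho=w/W$. While $\rho\le2\rho_0$, we have $\alpha w^{q-1}\ge8h$. Using $W^+\ge(1-2h)W$ in (5), we get

$$\rho^+\le(\rho-h\rho^q/2)_++\begin{cases}2\alpha/W^+&\text{for the timer},\\ O(\Lambda\alpha/W)&\text{for a light node}.\end{cases}$$

For light nodes we used $x^+/x=O(\Lambda W^+/W)$, which follows from (17) and (18).

The map $\rho\mapsto(\rho-h\rho^q/2)_+$ is nondecreasing and nonexpansive. Hence $\rho$ is bounded by the solution of the homogeneous recursion started at $\rho_0$, plus the sum of the error terms. This sum is $O(R^{1-q}/W)$ for the timer and $O(\Lambda W^{-q})$ for light nodes, with $W$ the current weight. Both are $o(1)$.

The homogeneous solution vanishes as soon as $\sum h\ge2/(1-q)$ or some $h\ge1/4$. Before that step, $W$ has decreased only by a constant factor since the first stage. After that step the iterates are *collapsed*, meaning that

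$$w_J=O(R^{1-q}),\qquad w=O(\Lambda W^{1-q})\quad\text{at light nodes}.$$

*Step 4: the range $W\le4w_*$.* A step entering this range either starts at a collapsed iterate, or has $\alpha w^{q-1}\ge2$ at all light nodes. In both cases (5) shows that at its end

$$\sigma:=Vw/x\le\sigma_0,\qquad\text{where } m\le\sigma_0\le\Lambda^{O(1)}.$$

In this range $x_J=\iota Y$, so (17) gives $W\ge(1-\iota)w_*$. Every light node has $-\Delta x\asymp V\alpha$, and (3) gives

$$x\Delta s/n_B\le\alpha(1+O(\sigma)-w^q).$$

So $\sigma$ can first exceed $\sigma_0$ only in a step that starts with $w\le w_0=O(\sigma_0^2)$. By (5), this step ends with

$$w^+\le w_0+O(x^+/V)\le w_0+O(w^+/\sigma_0).$$

Hence $w^+\le2w_0$ and $x^+/V\le w_0$. Afterwards $w$ grows by at most $\sum\alpha=O(w_0)$. This proves

$$w\le\Lambda^{O(1)}(1+x/V).$$

Suppose inductively that $x'$ is the smallest light $x$. At the start of a step it exceeds $U$, so by (5)

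$$s,\,s^+\le\Lambda^{O(1)}(1/x'+1/V)\quad\text{at light nodes}.\tag{20}$$

We have $\tilde s_H=O(\zeta+|\tilde x_H|)$. Hence (9), (10) and (12) show that $x'$ is again the smallest light $x$ after the step. The working bound on light weights now follows, both in this range and for $W\ge4w_*$.

*Step 5: the heavy block stays uniform.* Apply Lemma 5 to two nodes of one array, before the collapse. Here $|\xi_j-\xi_k|=O(m\zeta/x)$. By Step 1, the middle term of the lemma adds $\iota h\zeta Y$ to $\operatorname{osc}(xs)$. The last term is absent in the first stage, and afterwards contributes $O(mW^{1-q})$ in total. After the collapse we bound the oscillation by the weights themselves. At all iterates, therefore,

$$\operatorname{osc}_k(xs)\le\iota\zeta Y+\Lambda^{O(1)}W^{1-q}.$$

Put $f=\max|\tilde x_H|$. If $W\ge4w_*$, divide by $x\ge Y/(3\chi)$ and use (8) and (12). This gives $f=\iota\zeta$. For the remaining steps, Step 4 gives $f+f^+\le\iota\zeta+\Lambda^{O(1)}/x'$.

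Now apply Lemma 5 to two heavy nodes. Their values of $\xi$ differ by $O((f+f^+)/\bar x_H)$, so $\operatorname{osc}_H(xs)$ grows by $O(hY(f+f^+))$. By (18),

$$\sum hY/x'=O\Big(\sum|\Delta x'|/x'\Big)=O(\log R).$$

Hence $\operatorname{osc}_H(xs)=\iota\zeta Y$. For $W\ge4w_*$ this gives $\tilde s_H=\iota\zeta$, and so $\operatorname{osc}_kx\le(m+\iota)\zeta$. All working bounds are now established.

If $x'\le U$, then (17) gives $W\le4w_*$ and $\bar x_H=(1+\iota)Y$. The remaining assertions follow from Steps 3–5. □

### 4.4. Passing the Gate

**Lemma 10.** *Start at the last iterate of Lemma 9, where $x'\le U$. The iterates remain tuned up to the first one with $z\le3U$, and that iterate is ready.*

*Proof.* Initially $5U-\iota U\le z\le6U$ and $b',b''=O(U)$. Let $\langle f\rangle$ denote the total change of $f$ since this iterate, and put $\mathcal T=\sum\ell$. The working bounds are that the iterates are tuned, that $b',b''\le Y$, that the array nodes have $s\le\Lambda^{O(1)}$, and that

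$$|\langle z\rangle+\mathcal T|\le U/100.\tag{21}$$

Since $z\ge-T_d$, this gives $\mathcal T\le7U$, $z\le7U$ and $\alpha\le1$.

At the start of each step, array nodes have $a\ge T_k+2U$, and hence $g=\iota\ell$. By Lemma 6,

$$M=O(\ell+|\Delta u_{\rm out}|),\qquad |\Delta z|\le2\ell+\iota|\Delta u_{\rm out}|.$$

*Step 1: the gate variables stay $O(U)$.* There are four cases.

(i) If $b',b''\ge1$, then (14) shows that the gate changes by $O(\ell)$.

(ii) If $b''<1$, then (10) gives $s'=z-4U+O(1)$ and $x'=2z-9U+O(1)$. Hence $s'\asymp U$ and $\lambda'\ge c$. In (14), the inequality $\Delta s'>-s'$ bounds $\Delta s''$ above by $O(U+|\Delta z|)$, while $\Delta s''>-1$. So the gate variables are $O(U)$ before and after the step.

(iii) If $b'<1$ and $z\ge3.6U$, then $s''=(5U-z)/3+O(1)$ and $x''=(2z-7U)/3+O(1)$. Hence $x''\asymp U$ and $1-\lambda''\ge c$. The inequality

$$\Delta x''=g''/2+(1-\lambda'')(\Delta z-\Delta s')>-x''$$

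bounds $\Delta s'$, with the same conclusion.

(iv) Suppose that $z<3.6U$. We claim that $b'\ge c/V$, so that the gate changes by $O(\ell)$.

By (10), $a''<2z-9U+3s''$. Thus $b''\ge U/40$ whenever $z\le4.45U$. For steps starting there, (14) gives $\Delta x'=k\Delta s'+O(\ell)$ with $k\in[\frac12,5]$, so Lemma 7 applies. By (21), this covers all steps after the first iterate with $z\le4.4U$.

If that iterate has $z\ge4U$, then $\mathcal T$ must increase by $U/3$ before $z<3.6U$, and Lemma 7 gives the claim. Otherwise the step leading to it had $\ell\ge U/3$. Then (7) gives $b'\ge c/V$ at that iterate, and Lemma 7 preserves this bound.

Since $\mathcal T\le7U$, the four cases show that $b',b''=O(U)$ throughout.

*Step 2: the other nodes.* By (4),

$$\Delta(w'+w'')=\alpha(r'+r'')+(\Delta u_{\rm out}^2-\Delta z^2)/4.$$

The first term on the right is $O(\ell U)$. Summation gives $\sum M^2=O(U^2)$. So $\operatorname{osc}_H\omega$ grows by at most $\tilde O(U^2)=\iota\zeta Y$.

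Summing (4) at a heavy node gives $\langle b^2-a^2\rangle=-(4+\iota)Y\mathcal T+\tilde O(U^2)$. Summing it at the timer gives $\langle x_Js_J\rangle=\iota s_JU$. Therefore

$$\langle b\rangle=-\mathcal T+\iota(U+|\langle a\rangle|)\ \text{ on }H,\qquad \langle x_J\rangle=\iota(U+|\langle s_J\rangle|).$$

Now $u_{\rm out}$ and $S$ are $O(U)$. By (11), (13) and Lemma 6(a), $\langle a_H\rangle$ and $\langle s_J\rangle$ are $\tilde O(U+|\langle x_J\rangle|+|\langle\bar b_H\rangle|)$. Hence they are $\tilde O(U)$, and $\langle u_1\rangle=-\mathcal T+\iota U$.

Array nodes have $\xi=O(1)$, so by (5) their weights grow by $O(\sum\alpha)=O(1)$. Thus $w\le\Lambda^{O(1)}(1+T_k/V)$, and $s\le\Lambda^{O(1)}$ before and after each step. Consequently $z-u_1=\iota U$. This improves (21), and the iterates remain tuned.

Finally, consider an array node in the last step. If $\ell\le b/10$, then $b^+\ge|a^+|\ge b/2$. Otherwise (7) gives $b^+\ge m/(20V)$. So the last iterate is ready. □

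## 5. Iteration Bounds

In the first two proofs we increase the number of variables, when needed, by adding constraints $x_j=1$ on new variables. This does not change the directions of the other variables, and it can only increase $\Psi$.

*Proof of Theorem 3.* Take Case I with $5\beta\le\epsilon$. Lemma 4 gives a problem with $2(\nu+dm)\le n$ variables.

The starting point is ready. By Lemma 8, the heavy weights are $(1+\iota)R$ during the first $K^{1-4\beta}$ steps. Since $2\nu=(1-o(1))n$, these iterates have $\Psi>\frac12n\psi(\sqrt R)$. As $K\asymp n$, the theorem follows. □

*Proof of Theorem 2.* Take Case II with $9\beta\le\epsilon$. The problem has $n_0=O(\Lambda^3\nu)\le R^\epsilon$ variables.

Since $K\ge R^{q(1-q)}$, we have $N\le K^{1-4\beta}$. By Lemmas 9, 10 and 8, applied in this order, the heavy weights exceed $w_*/3$ during the first $N$ steps. Hence $\Psi\ge c\nu w_*^q>2n_0$ at these iterates.

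Take $\lfloor n/n_0\rfloor$ independent copies of the problem. They have identical iterates, so $\Psi>n$ during the first $N$ steps. Finally $N\ge R^{(1-p^2)/4-\epsilon}$. □

For the upper bound we use the following result [4, Lemma 6 and the proof of Theorem 15]. Put $\delta=\frac12\|\nabla\Psi(v)\|$. The *default step size* $\alpha=1/(2(4\delta+1)^2)$ is admissible and lowers $\Psi$ by at least $\alpha\delta^2$. This decrease is at least $1/512$ when $\Psi\ge1$.

*Proof of Theorem 1.* Put

$$P=R^{q(1-q)},\qquad h=\frac{c}{nP\log2R},\qquad \underline w=\min_iw_i,\qquad \sigma=\log\frac{\max_iw_i}{\underline w}.$$

Just after an update, $\underline w\asymp R$ and $\sigma=O(\sqrt{c/R})$. In the first phase we take $\alpha=h\underline w^{1-q}$, as long as $\underline w>4R^{1-q}$.

Suppose that $\sigma\le1$. By orthogonality, the scaled directions have norm at most $\|\nabla\Psi\|$. So the step is admissible, and

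$$|\Delta x_i\Delta s_i|/\mu\le\alpha^2\|\nabla\Psi\|^2/4\le nh^2\underline w.$$

For $w\ge\underline w$, the function $G(w)=w+\alpha(1-w^q)$ satisfies

$$0\le\frac{wG'(w)}{G(w)}\le1+\frac{(1-q)h}{1-h}.$$

By (4),

$$\sigma^+\le\Big(1+\frac{(1-q)h}{1-h}\Big)\sigma+O(nh^2),\qquad \log\frac{\underline w^+}{\underline w}\le-h(1-\underline w^{-q})+nh^2.$$

Thus $\log\underline w$ drops by at least $h/4$ per step, and $\sum h\underline w^{-q}=O(1)$. The number $k$ of steps therefore satisfies $kh\le q\log R+O(1)$. It follows that

$$\sigma=O(P)\big(\sqrt{c/R}+knh^2\big)=O(\sqrt c).$$

For small $c$ this justifies the assumption $\sigma\le1$. So the first phase takes $O(nP\log^22R)$ steps and ends with $\Psi=O(nP)$.

In the second phase we use the default step size. It reaches $\Psi\le1$ in $O(nP)$ steps. When $\Psi\le1$, all $v_i$ lie in a fixed compact subinterval of $(0,\infty)$, on which $\psi=O(\psi'^2)$. Each further step then reduces $\Psi$ by a constant factor, and $O(\log2R)$ steps reach $\Psi\le c/R$. □

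## 6. Concluding Remarks

Suppose that $O(n^aR^b)$ bounds the cost of an update for all $n$ and $R\ge2$, for some rule of admissible step sizes and small thresholds. Then $a\ge1$ and $b\ge(1-p^2)/4$, and Theorem 1 attains both values up to logarithms. For example, let $\theta=1-n^{-k}$ with $k$ fixed. An update with $p=1$ can be completed in $O(n\log^2n)$ steps. For $p<1$ it can need $n^{k(1-p^2)/4-o(1)}$ steps.

The exponent $(1-p^2)/4$ decreases with $p$, which is the ordering observed in [4]. Our results concern the worst case, with real data, and do not predict those iteration counts.

The two lower bounds are proved on different problems. We have not shown that a single problem forces the full product $nR^{(1-p^2)/4}$. The lower bounds also do not cover separate primal and dual step sizes, or corrector directions.
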